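# A Stochastic BFGS Method That Needs No Safeguards and Provably Beats SVRG

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic BFGS methods often outperform stochastic gradient methods on ill-conditioned problems, but their theory does not explain why. The known global guarantees assume or enforce bounds on the eigenvalues of the quasi-Newton matrix, and the resulting rates are no better than that of SVRG. We analyze the classical BFGS update driven by sampled secant pairs, with a constant step size and with no regularization, damping, memory limit, restart or line search. The one design choice is that each sampled gradient difference also updates the gradient estimate. We prove geometric convergence from any initial point and matrix, at a rate governed by the conditioning of the problem in the best linear coordinates, which the method does not know. When that conditioning is bounded, a sum of $n$ functions on $\mathbb R^d$ is minimized to relative accuracy $\epsilon$ with $O(n\log(1/\epsilon))+\tilde O(d\sqrt n)$ component gradients. The usual condition number enters only through logarithms. This answers a question of Lucchi, McWilliams and Hofmann.

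## 1 Introduction

Many learning problems ask for the minimizer of an average of $n$ smooth, strongly convex losses. Variance reduction solves them at a geometric rate. For condition number $\chi$, SVRG [1] needs $O((n+\chi)\log(1/\epsilon))$ component gradients, and acceleration replaces $\chi$ by $\sqrt{n\chi}$ [2]. Often $\chi$ is large only because the features are badly scaled or correlated. A quasi-Newton method ought to remove this kind of ill-conditioning by itself.

Stochastic BFGS was introduced for this purpose in [3]. Its matrix can become nearly singular, so later methods regularize the update [4] or limit its memory [5, 6]. Lucchi, McWilliams and Hofmann [7] combined stochastic BFGS with SVRG in an algorithm called VITE, and proved geometric convergence assuming that the matrices have uniformly bounded spectra. They observed that regularization made little difference in practice and that very small curvature samples worked best. They closed by asking whether stochastic BFGS admits rates that reflect its empirical advantage over SVRG. Subsequent global analyses [8, 9, 10] also use the matrix only through its extreme eigenvalues, and such an argument cannot show that the matrix helps.

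Advantages have been proved for other kinds of method. Incremental quasi-Newton methods converge superlinearly near the solution, but store a matrix for every component [11, 12]. Methods with sampled Hessians or a supplied preconditioner can avoid the dependence on $\chi$ [13, 14], in some regimes more cheaply than the method studied here, but they do not learn curvature from their own steps. Deterministic BFGS has explicit global rates [15, 16, 17, 18], including affine-invariant ones. These use exact gradients and adaptively chosen step lengths.

This paper gives a positive answer to the question of [7]. We pair the unmodified BFGS update with the recursive gradient estimator of SARAH [19], and call the result rBFGS. Theorem 1 shows that it converges geometrically with no assumption on its matrices, even with one sample per step. Theorem 2 shows that it learns good coordinates at an additive cost that is polylogarithmic in $\chi$. To our knowledge, these are the first global convergence theorem for stochastic BFGS without safeguards and the first global bound for a single-matrix stochastic secant method that improves on SVRG. The estimator matters: we show that Theorem 1 is false for the one used in VITE.

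Section 2 recalls the setting and Section 3 states the algorithm. Section 4 contains the analysis, and Section 5 compares the result with SVRG and VITE. The lemmas are proved in the Appendix.

## 2 Stochastic quasi-Newton optimization

### 2.1 Problem setting

We minimize $f=\frac1n\sum_{i=1}^n f_i$ over $\mathbb R^d$ and write $\Delta(w)=f(w)-\min f$. For a differentiable function $g$, let
$$D_g(w+u,w)=g(w+u)-g(w)-\nabla g(w)^\top u .$$
Given $P\succ0$, put $\|u\|_P^2=u^\top Pu$. We call $g$ $a$-strongly convex, respectively $a'$-smooth, *with respect to $P$* if for all $w,u$
$$D_g(w+u,w)\ge \tfrac a2\|u\|_P^2,\qquad\text{respectively}\qquad D_g(w+u,w)\le \tfrac{a'}2\|u\|_P^2 .$$
If $g$ is convex and $a'$-smooth, then $y=\nabla g(w+s)-\nabla g(w)$ satisfies the standard cocoercivity inequality $\|y\|_{P^{-1}}^2\le a'\,y^\top s$.

Throughout, each $f_i$ is $\mu$-strongly convex and $L$-smooth with respect to $I$, and $\chi=L/\mu$. A batch $\mathcal A$ consists of $b$ independent uniform indices, and $f_{\mathcal A}$ is the average of the corresponding components.

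### 2.2 The BFGS update

Given $J\succ0$ and a pair $(s,y)$ with $y^\top s>0$, BFGS forms the positive definite matrix
$$J_+=VJV^\top+\frac{ss^\top}{y^\top s},\qquad V=I-\frac{sy^\top}{y^\top s}.\tag{1}$$
For $B=J^{-1}$ one has the classical formulas
$$B_+=B-\frac{Bss^\top B}{s^\top Bs}+\frac{yy^\top}{y^\top s},\qquad \det B_+=\frac{y^\top s}{s^\top Bs}\det B.\tag{2}$$

### 2.3 Stochastic BFGS and VITE

A stochastic BFGS method takes the step $s_t=-\eta J_tv_t$, where $v_t$ estimates $\nabla f(w_t)$. It then applies (1) with $y_t=\nabla f_{\mathcal A}(w_t+s_t)-\nabla f_{\mathcal A}(w_t)$. VITE keeps a pivot $\tilde w$, draws a second independent batch $\mathcal B$, and uses
$$v_t=\nabla f_{\mathcal B}(w_t)-\nabla f_{\mathcal B}(\tilde w)+\nabla f(\tilde w).\tag{3}$$
Its analysis assumes $\lambda_-I\preceq J_t\preceq\lambda_+I$ for all $t$, and needs epochs of length of order $(\chi\lambda_+/\lambda_-)^2$.

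## 3 The rBFGS algorithm

We drop the second batch and let $y_t$ update the gradient estimate as well as the matrix.

> **Algorithm 1: rBFGS**
>
> **Inputs:** point $\tilde w_0$, matrix $\tilde J_0\succ0$, step size $\eta$, epoch length $m$, batch size $b$.
>
> For $k=0,\dots,S-1$:
> 1. Set $w_0=\tilde w_k$, $J_0=\tilde J_k$ and $v_0=\nabla f(w_0)$.
> 2. For $t=0,\dots,m-1$:
>    - set $s_t=-\eta J_tv_t$ and $w_{t+1}=w_t+s_t$;
>    - draw a fresh batch $\mathcal A$ and set $y_t=\nabla f_{\mathcal A}(w_{t+1})-\nabla f_{\mathcal A}(w_t)$;
>    - set $v_{t+1}=v_t+y_t$ and obtain $J_{t+1}$ from (1).
> 3. Set $\tilde w_{k+1}=w_m$ and $\tilde J_{k+1}=J_m$.

If $v_t=0$, no further step is taken and all variables stay fixed until the epoch ends. Otherwise $y_t^\top s_t>0$, so the update is well defined. An epoch costs at most $n+2bm$ component gradients, and a step needs $O(d^2)$ further operations.

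The recursion for $v_t$ is that of SARAH [19], which has previously been combined with damped limited-memory updates [20]. What is new here is that the identity $v_{t+1}-v_t=y_t$ stabilizes the full, undamped update.

## 4 Analysis

The assumptions refer to a matrix $P\succ0$. The algorithm never sees $P$, so we may take the most favorable one.

**A1** Each $f_i$ is $\tau$-smooth with respect to $P$.

**A2** The average $f$ is $1$-strongly convex and $\kappa$-smooth with respect to $P$, where $\kappa\le\tau$.

**A3** For all $w$ and $s\ne0$, the vector $y=\nabla f_{\mathcal A}(w+s)-\nabla f_{\mathcal A}(w)$ satisfies
$$\mathbb E Z^8\le 1+\frac1m,\qquad\text{where}\quad Z=\max\Big\{1,\ \frac{\|s\|_P^2}{y^\top s},\ \frac{\|y\|_{P^{-1}}^2}{\kappa\,y^\top s}\Big\}.$$

Assumption A3 does not involve the iterates or the matrices. The first lemma shows that it can always be met by the choice of $b$.

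**Lemma 1.**

*(a) If every $f_i$ is $1$-strongly convex and $\kappa$-smooth with respect to $P$, then A1–A3 hold with $b=1$, $\tau=\kappa$ and any $m$. This always applies to $P=\mu I$ and $\kappa=\chi$.*

*(b) If A1 and A2 hold for $(P,\kappa,\tau)$ and $b\ge 11\tau\log(2m(\tau\chi)^8)$, then A1–A3 hold for $(P/2,9\kappa,9\tau)$.*

Algorithm 1 commutes with the substitution $w\mapsto P^{1/2}w$, $v\mapsto P^{-1/2}v$, $J\mapsto P^{1/2}JP^{1/2}$. In Lemmas 2–4 and in the proofs of the theorems we therefore take $P=I$. The lemmas concern a single epoch, under A1–A3 and
$$\eta\le\frac1{23\kappa^2\sqrt m},\qquad c:=\frac1{128\eta\kappa^3}\ge1.\tag{4}$$

We first control matrices that are too large. Determinant potentials for BFGS go back to Powell [21] and to Byrd and Nocedal [22]. We use
$$\pi(J)=\det(I+\kappa J).$$
Let $Z_t$ be the value of $Z$ for the pair $(s_t,y_t)$, and let $\ell_t=\|J_tv_t\|^2/v_t^\top J_tv_t$. Call step $t$ *short* if $\ell_t\le16\kappa$ and *long* otherwise. Set
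$$\omega_t=Z_t^4\ \text{ for a short step},\qquad \omega_t=Z_t^4\,(4\kappa/\ell_t)^2\ \text{ for a long step},$$
and $\omega_t=1$ if $v_t=0$. Long steps may occur and may increase $f$ by a large factor. The next lemma shows that they use up $\pi$, which short steps barely replenish.

**Lemma 2.** *On every sample path,* $\ \pi(J_m)^2\le 4e\kappa^2\,\pi(J_0)^2\prod_{t<m}\omega_t$.

We next control matrices that are too small. The potential of [22] would charge $\operatorname{tr}B_0$, which can be of order $d\chi$ or more in the present coordinates. To pay only a logarithm, we measure progress by a proximal gap. For $M\succeq0$ define
$$G(w,v,M)=\max_u\Big\{-v^\top u-D_f(w+u,w)-\tfrac12u^\top Mu\Big\}.\tag{5}$$

**Lemma 3.** *Write $G=G(w,v,M)$ and let $\bar u$ be the maximizer in (5).*

*(a) $0\le G\le\frac12v^\top(I+M)^{-1}v$, and $G$ is nonincreasing in $M$. Also $G(w,\nabla f(w),0)=\Delta(w)$.*

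*(b) $G(w,v+\xi,M)\le G-\xi^\top\bar u+\frac12\|\xi\|^2\le 2G+\|\xi\|^2$ for every $\xi$.*

*(c) If $M'\succeq0$ and $M-M'\preceq\theta(I+M)$ with $0\le\theta<1$, then $G(w,v,M')\le G/(1-\theta)$. In particular, $G(w,v,0)\le(1+\|M\|)G$.*

*(d) If $Ms=0$, then $G\big(w+s,\ v+\nabla f(w+s)-\nabla f(w),\ M\big)=G+v^\top s+D_f(w+s,w)$.*

Part (d) fits BFGS because the first two terms of $B_+$ in (2) form a matrix that annihilates $s$. For a parameter $\gamma\in[0,1]$, used only in the analysis, put
$$G_t=G(w_t,v_t,\gamma B_t),\qquad N_t=\det(I+\gamma B_t),\qquad r_t=v_t-\nabla f(w_t).$$
Let $\mathbb E_t$ denote expectation over the batch of step $t$.

**Lemma 4.** *Let $(\sigma,\lambda)$ be either $(0,\sqrt{\eta\gamma})$ or $(c,0)$, and let $U_t=G_t+\sigma\|r_t\|^2$. Then*
$$\mathbb E_t\big[\omega_tN_{t+1}^2U_{t+1}\big]\le e^{3/m+2\gamma\kappa-\lambda}\,N_t^2U_t .$$

These lemmas give the convergence theorem.

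**Theorem 1.** *Let A1–A3 hold. Suppose that $0<\eta\le 1/(23\kappa^2\sqrt m)$ and*
$$\alpha:=1200\,\kappa^2\Big(e^{-\sqrt{\eta m/(2\kappa)}}+64\,\eta\kappa^3\Big)<1 .$$
*Then for every $\tilde w_0$, every $\tilde J_0\succ0$ and every $S$,*
$$\mathbb E\Delta(\tilde w_S)\le C_0\,\alpha^S\Delta(\tilde w_0),\qquad C_0=\det(I+\kappa P\tilde J_0)^2\det\big(I+(P\tilde J_0)^{-1}\big)^2 .$$

**Remark 1.** With the largest permitted $\eta$, the factor $\alpha$ tends to zero as $m\to\infty$. By Lemma 1(a), rBFGS with one sample per step and suitable $m$ therefore converges on every problem of Section 2.1. The rate $\alpha$ does not depend on $n$, $d$ or $\tilde J_0$. Markov's inequality and the Borel–Cantelli lemma also give almost sure geometric convergence.

*Proof of Theorem 1.* The condition $\alpha<1$ implies $c\ge1$, so (4) holds. Condition on the start of an epoch and write $\Pi_t=\pi(J_t)^2$. Iterate Lemma 4, use $r_0=0$, and apply Lemma 2. For every $\gamma\in[0,1]$ this gives
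$$\mathbb E\big[\Pi_mN_m^2G_m\big]\le 4e^4\kappa^2\,e^{2\gamma\kappa m-m\sqrt{\eta\gamma}}\ \Pi_0N_0^2G_0,\tag{6}$$
$$\mathbb E\big[\Pi_mN_m^2\|r_m\|^2\big]\le 4e^4\kappa^2\,(128\eta\kappa^3)\,e^{2\gamma\kappa m}\ \Pi_0N_0^2G_0.\tag{7}$$

Take $\gamma=1/(2\kappa m)$, and let $\Phi_k$ be the value of $\Pi_0N_0^2G_0$ in epoch $k$. The next epoch replaces $v_m$ by $v_m-r_m$, so by Lemma 3(b) its initial gap is at most $2G_m+\|r_m\|^2$. Since $8e^5<1200$, inequalities (6) and (7) give $\mathbb E\Phi_{k+1}\le\alpha\,\mathbb E\Phi_k$. Finally, $\Phi_0\le C_0\Delta(\tilde w_0)$ by Lemma 3(a), and $\Delta(\tilde w_k)\le\Phi_k$ by Lemma 3(c). ∎

For a scalar initial matrix, $\log C_0$ can be of order $d\log\chi$. Theorem 1 then allows roughly that many epochs, each with a full gradient, before any progress is made. The next theorem shows that most of this work is done by the cheap inner steps.

**Theorem 2.** *Let A1–A3 hold, and take $\tilde J_0=I/(\kappa dL)$ and $\eta=1/(23\kappa^2\sqrt m)$. Put*
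$$Q=\frac{\sqrt m}{23\kappa^3},\qquad \Lambda=3\log(2md\tau\chi),$$
*and suppose that $Q\ge\max\{1100,\,2\Lambda^2\}$. Then for every $\tilde w_0$ and every $S$,*
$$\mathbb E\Delta(\tilde w_S)\le\exp\Big(2+\frac{2d\Lambda^3}{Q}\Big)\Big(\frac{400}{Q}\Big)^{S/2}\Delta(\tilde w_0).$$

*Proof.* Let $W=2md\tau\chi$ and $\rho=400/Q$. The hypotheses give
$$\frac{\eta m}{\kappa}=Q,\qquad \eta\kappa^5=\frac1{529Q},\qquad \kappa^2Q\le W,\qquad W>10^9,\qquad \rho\le \frac1e .$$
In particular (4) holds. Comparing A2 with the Euclidean bounds on $f$ gives $(\mu/\kappa)I\preceq P\preceq LI$. After the change of variables, therefore,
$$\pi(\tilde J_0)\le(1+1/d)^d\le e,\qquad \|\tilde J_0^{-1}\|\le\kappa^2d\chi\le W^2/4 .$$

Suppose first that $S\ge8d\log W$. In Theorem 1 we have $\alpha\le1200\kappa^2W^{-3}+146/Q\le\rho$ and $C_0\le e^2W^{4d}\le e^2\rho^{-S/2}$. The claim follows.

Suppose now that $S<8d\log W$. By (2), A1 and cocoercivity, a step increases $\|B\|$ by at most $\tau$. Throughout the $S$ epochs,
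$$1+\|B_t\|\le1+W^2/4+4W\log W\le W^2 .$$
Choose $\gamma=\eta/(\kappa\Lambda)^2$ and $\beta=\Lambda^2/Q\le\frac12$. Then
$$\beta\cdot2\gamma\kappa m=2,\qquad \beta\cdot m\sqrt{\eta\gamma}=\Lambda .$$
Condition on the start of an epoch and put $G^0=G(w_m,v_m,0)$. Lemma 3 gives $G^0\le W^2G_m$ and $G_0\le\Delta(w_0)$. For any $X\ge0$, Hölder's inequality gives
$$\mathbb E[\Pi_mN_m^{2\beta}X]\le\big(\mathbb E[\Pi_mN_m^2X]\big)^\beta\big(\mathbb E[\Pi_mX]\big)^{1-\beta}.$$
Apply this to $X=G^0$ and to $X=\|r_m\|^2$. Bound the first factor by (6) or (7) with the chosen $\gamma$, and the second by the same inequality with $\gamma=0$. With $\Psi=\Pi_0N_0^{2\beta}\Delta(w_0)$, we obtain
$$\mathbb E[\Pi_mN_m^{2\beta}G^0]\le4e^6\kappa^2W^{2\beta}e^{-\Lambda}\,\Psi\le\frac{4e^6}{QW}\Psi,\qquad 
\mathbb E[\Pi_mN_m^{2\beta}\|r_m\|^2]\le4e^6\frac{128}{529Q}\Psi .$$
By Lemma 3(b), $\Delta(w_m)\le2G^0+\|r_m\|^2$. Each epoch therefore multiplies the expectation of $\Psi$ by at most $\rho$. We always have $\Psi\ge\Delta(w_0)$, and initially
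$$\Psi\le e^2W^{4d\beta}\Delta(\tilde w_0)\le\exp(2+2d\Lambda^3/Q)\,\Delta(\tilde w_0).\qquad∎$$

We can now count gradients. The notation $\tilde O$ hides powers of $l=\log(2nd\tau\chi)$ and no dependence on $\epsilon$.

**Corollary 1.** *Let A1 and A2 hold. There are parameters, depending only on $n,d,\kappa,\tau,L,\mu$, such that for every $\epsilon\le\frac12$ rBFGS achieves $\mathbb E\Delta(\tilde w_S)\le\epsilon\Delta(\tilde w_0)$ using*
$$O\Big(n\log\frac1\epsilon\Big)+\tilde O\Big(\kappa^3d\sqrt{n\tau}+\kappa^6\tau\Big(d+\log\frac1\epsilon\Big)\Big)\tag{8}$$
*component gradients. In the setting of Lemma 1(a), one may take $b=1$ and delete both factors $\tau$ in (8).*

*Proof.* Take $b=\lceil C\tau l\rceil$ and $m=\lceil\max\{n/b,\ C'\kappa^6l^4\}\rceil$. Choose first $C'$ and then $C$ as large absolute constants. Since $\log m=O(l+\log C')$, Lemma 1(b) applies, and so does Theorem 2 with the constants $9\kappa$ and $9\tau$. Hence $S=O(\log(1/\epsilon)+d\Lambda^3/Q)$ epochs suffice.

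Each epoch costs $O(bm)=O(n)+\tilde O(b\kappa^6)$ gradients. Moreover
$$bm\cdot d\Lambda^3/Q=\tilde O(\kappa^3db\sqrt m)=\tilde O(\kappa^3d\sqrt{nb}+\kappa^6bd).$$
This proves (8). The same computation applies with $b=1$ under Lemma 1(a). ∎

## 5 Comparison with SVRG and VITE

Suppose that some linear change of variables makes $\kappa$ and $\tau$ bounded. The Euclidean condition number $\chi$ can still be arbitrarily large, and the guarantees compare as follows.

| Method | Component gradients | Assumption on the matrices |
|---|---|---|
| SVRG [1] | $O((n+\chi)\log\frac1\epsilon)$ | not applicable |
| Katyusha [2] | $O((n+\sqrt{n\chi})\log\frac1\epsilon)$ | not applicable |
| VITE [7] | $O((n+(\chi\lambda_+/\lambda_-)^2)\log\frac1\epsilon)$ | $\lambda_-I\preceq J_t\preceq\lambda_+I$ |
| rBFGS | $O(n\log\frac1\epsilon)+\tilde O(d\sqrt n+\log\frac1\epsilon)$ | none |

**Least squares regression.** Let $f_i(w)=\frac12(x_i^\top w-z_i)^2+\frac\mu2\|w\|^2$ and take $P=\nabla^2f$. Then A1 and A2 hold with $\kappa=1$ and $\tau=1+\max_ix_i^\top P^{-1}x_i$. The numbers $x_i^\top P^{-1}x_i$ average to at most $d$, so $\tau=O(d)$ when the leverage scores are balanced. Once $n$ exceeds $\tau d^2$ by a polylogarithmic factor, (8) amounts to $O(\log(1/\epsilon))$ passes over the data.

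Here the separation concerns the methods themselves and not only their upper bounds. On a quadratic, the mean iterate of SVRG with a constant step and last-iterate pivots follows gradient descent. By Jensen's inequality, its number of steps from a worst-case start grows at least linearly with the condition number of $\nabla^2 f$.

**The choice of estimator.** The proof of Lemma 2 uses the identity $v_{t+1}=v_t+y_t$, which fails for the estimator (3). No other proof can avoid this.

**Proposition 1.** *There is an absolute constant $C$ with the following property. For each $\eta\in(0,\frac18]$ there are three functions on $\mathbb R^2$, each $C^{-1}$-strongly convex and $C$-smooth, with $\nabla f(w_0)=w_0=(1,1)$, on which the inner loop of VITE satisfies*
$$\mathbb E\Delta(w_T)\ge2^T\qquad\text{for all }T\ge C/\eta .$$
*Here VITE uses the update (1), pivot $w_0$, $J_0=2I$ and $|\mathcal A|=|\mathcal B|=1$.*

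On these instances $\kappa$, $C_0$ and $\Delta(w_0)$ are bounded by absolute constants. Take $\eta=1/(23\kappa^2\sqrt m)$ and let $m\to\infty$. The expected error after $m$ inner steps tends to zero for rBFGS and to infinity for VITE. The divergence is driven by rare sample paths, so it is consistent with the good behavior reported in [7].

## 6 Conclusion

The classical BFGS update tolerates sampling noise without safeguards when its secant pairs also drive the gradient estimate. It then removes linear ill-conditioning at a polylogarithmic cost in $\chi$. This is the kind of improvement over SVRG that [7] asked for.

The result has limits. It counts gradients in exact arithmetic, the assumptions are global, and the parameters require upper bounds on $\kappa$ and $\tau$. The constants and the power $\kappa^6$ are not optimized and should not be read as tuning advice. It remains open whether the term $d\sqrt n$ can be reduced to $d$ with a constant step size.

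## 7 Appendix

### 7.1 Proof of Lemma 1

In case (a), strong convexity and cocoercivity give $Z=1$.

For (b) we use Bernstein's inequality in Hilbert space [23]. If $X_1,\dots,X_b$ are independent and centered, with $\|X_j\|\le R$ and $\mathbb E\|X_j\|^2\le\nu$, then
$$\Pr\Big(\Big\|\frac1b\sum_jX_j\Big\|\ge a\Big)\le2\exp\Big(-\frac{ba^2}{2\nu+2Ra/3}\Big).$$
Work in coordinates where $P=I$, and divide $s$ and all gradient differences by $\|s\|$. Let $y_i$ be the difference for $f_i$, let $\bar y$ be the mean of the $y_i$, and put $h=\bar y^\top s\ge1$. Cocoercivity gives
$$\|y_i\|\le\tau,\qquad \mathbb E\|y_i\|^2\le\tau h,\qquad \|\bar y\|^2\le\kappa h .$$
Take $R=2\tau$, $\nu=\tau h$ and $a=\sqrt h/2$. Outside an event of probability at most $2e^{-b/(11\tau)}$, we have $\|y-\bar y\|\le\sqrt h/2$, and hence
$$y^\top s\ge h/2\ge\tfrac12,\qquad 2\|y\|^2\le\tfrac92\kappa h\le9\kappa\,y^\top s .$$
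These inequalities say that $Z=1$ for the metric $P/2$ and the constant $9\kappa$.

For every batch, A1 bounds the third entry of $Z$ by $\tau$. In the original coordinates $P\preceq LI$, so $\mu$-strong convexity bounds the second entry by $\chi$. Thus
$$\mathbb EZ^8\le1+2(\tau\chi)^8e^{-b/(11\tau)}\le1+1/m .$$
Assumptions A1 and A2 for the new constants are immediate. ∎

### 7.2 Proof of Lemma 2

Consider one step, drop the index $t$, and write $+$ for $t+1$. Define
$$\delta=v^\top Jv,\qquad K=J-\frac{Jvv^\top J}{\delta},\qquad \hat B=B-\frac{vv^\top}{\delta}.$$
Both matrices are positive semidefinite, and $Kv=0$, $\hat Bs=0$, $B_+=\hat B+yy^\top/y^\top s$. We also have
$$v^\top s=-\eta\delta,\qquad \|s\|^2=\eta^2\ell\delta=\ell\,s^\top Bs,\qquad \|y\|\le\kappa Z\|s\| .\tag{9}$$
The last bound follows from $\|y\|^2\le\kappa Z\,y^\top s$.

*The matrix $K$ grows only at second order in $\eta$.* Suppose $v_+\neq0$. For every $x$,
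$$x^\top K_+x=\min_a\,(x-av_+)^\top J_+(x-av_+).$$
Choose $a=s^\top x/s^\top v$ and put $x'=x-av_+=x-av-ay$. Then $s^\top x'=-a\,y^\top s$, and so $V^\top x'=x-av$. Since $Vs=0$ and $J-K$ is a multiple of $ss^\top$, we have $VJV^\top=VKV^\top$. Therefore $x'^\top J_+x'=x^\top Kx+a^2y^\top s$, which shows that
$$K_+\preceq K+\frac{y^\top s}{(v^\top s)^2}\,ss^\top .$$
By (9), the last term has trace at most $\kappa Z\eta^2\ell^2$. The matrix determinant lemma gives
$$\pi(K_+)\le(1+Z\eta^2\kappa^2\ell^2)\,\pi(K)\le Ze^{\eta^2\kappa^2\ell^2}\pi(K).\tag{10}$$

*Two bounds for $J_+$.* We have $\pi(J_+)=\det(B_++\kappa I)/\det B_+$. The numerator is at most $(1+Z)\det(\hat B+\kappa I)$. By (2) and (9), the denominator is at least $(\ell/Z)\det B$. Hence
$$\pi(J_+)\le\frac{2Z^2}{\ell}\cdot\frac{\det(\hat B+\kappa I)}{\det B}.$$
The last fraction is at most $\pi(J)$, because $\hat B\preceq B$.

To bound it in terms of $K$, use an orthonormal basis starting with $s/\|s\|$. Then $B_{11}=1/\ell$ and $\hat B=\operatorname{diag}(0,\Sigma)$, where $\Sigma$ is the Schur complement of $B_{11}$. Thus $\det B=\det\Sigma/\ell$, and $\Sigma^{-1}$ is the lower right block $J_{22}=K_{22}$. The fraction therefore equals $\kappa\ell\det(I+\kappa K_{22})$, which is at most $\kappa\ell\,\pi(K)$ by eigenvalue interlacing. Altogether,
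$$\pi(J_+)\le2Z^2\min\{\kappa\,\pi(K),\ \pi(J)/\ell\}.\tag{11}$$

*Combining the steps.* Let $p,\dots,q$ be a maximal run of short steps. Use $K_p\preceq J_p$, then (10) for the steps $p,\dots,q-1$, and then the first bound of (11) for step $q$. This gives
$$\pi(J_{q+1})\le2\kappa\,\pi(J_p)\prod_{t=p}^qZ_t^2e^{256\eta^2\kappa^4}.$$
By the second bound of (11), a long step multiplies $\pi(J)$ by at most $2Z_t^2/\ell_t$. Every run except possibly the last is followed by a long step, to which we assign its factor $2\kappa$. Multiply these bounds, square the result, and use $512\eta^2\kappa^4m\le1$. ∎

### 7.3 Proof of Lemma 3

Part (a) follows from (5) and $D_f(w+u,w)\ge\frac12\|u\|^2$.

Let $\psi(u)$ be the function maximized in (5). It is $1$-strongly concave with respect to $I+M$, and $\psi(0)=0$. Therefore
$$\psi(u)\le G-\tfrac12\|u-\bar u\|_{I+M}^2,\qquad \tfrac12\|\bar u\|_{I+M}^2\le G .$$

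For (b), maximize the upper bound $G-\frac12\|u-\bar u\|^2-\xi^\top u$ over $u$. This gives the first inequality. The second follows from $|\xi^\top\bar u|\le\frac12\|\xi\|^2+G$.

For (c),
$$G(w,v,M')\le\max_u\Big\{G-\tfrac12\|u-\bar u\|^2_{I+M}+\tfrac\theta2\|u\|_{I+M}^2\Big\}=G+\frac{\theta\,\|\bar u\|^2_{I+M}}{2(1-\theta)}\le\frac G{1-\theta}.$$
The special case takes $M'=0$ and $\theta=\|M\|/(1+\|M\|)$.

For (d), let $\phi(x)=f(x)+(v-\nabla f(w))^\top x$. Then
$$G=\phi(w)-\min_x\big\{\phi(x)+\tfrac12(x-w)^\top M(x-w)\big\}.$$
The substitution in (d) leaves $\phi$ unchanged. Since $Ms=0$, it also leaves the minimum unchanged. The first term changes by $\phi(w+s)-\phi(w)=v^\top s+D_f(w+s,w)$. ∎

### 7.4 Proof of Lemma 4

If $v_t=0$, then $G_t=0$ and nothing changes, so the claim holds. Otherwise use the notation of Section 7.2 and put
$$\theta=\frac{\gamma\,v^\top(I+\gamma B)^{-1}v}{\delta}\in[0,1),\qquad \hat U=\frac U{1-\theta}.$$

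*Removing the curvature along $s$.* The determinant lemma gives $\det(I+\gamma\hat B)=(1-\theta)N$, and then
$$N_+\le(1-\theta)(1+\gamma\kappa Z)N\le(1-\theta)Ze^{\gamma\kappa}N .\tag{12}$$
By Cauchy–Schwarz, $\gamma vv^\top/\delta\preceq\theta(I+\gamma B)$. Lemma 3(c) therefore yields
$$G(w,v,\gamma\hat B)+\sigma\|r\|^2\le\hat U .$$
Testing (5) with $u=-Jv/(\kappa\ell)$, which lies in the kernel of $\hat B$, gives $G(w,v,\gamma\hat B)\ge\delta/(2\kappa\ell)$. With (9), this implies
$$\|s\|^2\le2\eta^2\kappa\ell^2\,\hat U.\tag{13}$$

*Taking the step.* Let $\bar y=\nabla f(w_+)-\nabla f(w)$ and $\xi=y-\bar y$, so that $r_+=r+\xi$. By (9), A2 and A3,
$$\mathbb E_t\xi=0,\qquad \|\xi\|\le2\kappa Z\|s\|,\qquad \mathbb E_t\|\xi\|^2\le\mathbb E_t\|y\|^2\le2\kappa^2\|s\|^2 .$$
Define
$$X=G(w_+,v+\bar y,\gamma\hat B)+\sigma\|r\|^2,\qquad Y=G(w_+,v+\bar y+\xi,\gamma\hat B)+\sigma\|r+\xi\|^2 .$$
Everything in $X$ is determined before the batch is drawn. By Lemma 3(d),
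$$X\le\hat U-\eta\delta+\tfrac\kappa2\|s\|^2 .$$
Since $B_+\succeq\hat B$, we have $U_+\le Y$. By (12), it therefore suffices to prove
$$(1-\theta)^2\,\mathbb E_t[\omega Z^2Y]\le e^{3/m-\lambda}\,U.\tag{14}$$

Lemma 3(b) and (13) give, for every batch,
$$Y\le2X+3c\|\xi\|^2\le2\hat U+13c\kappa^2Z^2\|s\|^2\le\Big(2+52\eta\kappa^2Z^2\Big(\frac{\ell}{16\kappa}\Big)^2\Big)\hat U .$$
As $52\eta\kappa^2\le1$ by (4), we conclude that
$$Y\le3Z^2\max\{1,\ell/(16\kappa)\}^2\,\hat U.\tag{15}$$

*Long steps.* By (15), $\mathbb E_t[\omega Z^2Y]\le\frac3{16}\,\mathbb E_t[Z^8]\,\hat U\le\frac38\hat U$. Since $\lambda\le128^{-1/2}$, this implies (14).

*Short steps.* The first inequality of Lemma 3(b), together with $\mathbb E_t\xi=0$, gives
$$\mathbb E_tY\le X+(\tfrac12+\sigma)\mathbb E_t\|\xi\|^2\le\hat U-\eta\delta+4c\kappa^2\eta^2\ell\delta\le\hat U-\tfrac12\eta\delta .$$
By (15), $(Z^6-1)Y\le3(Z^8-1)\hat U$. Hence A3 gives
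$$\mathbb E_t[\omega Z^2Y]=\mathbb E_t[Z^6Y]\le(1+3/m)\hat U-\tfrac12\eta\delta .$$
This proves (14) when $\lambda=0$.

In the remaining case $\sigma=0$ and $\gamma>0$. Lemma 3(a) gives $\theta\delta\ge2\gamma U$, so the left side of (14) is at most
$$(1-\theta)\Big(1+\frac3m-\eta\gamma\frac{1-\theta}{\theta}\Big)U\le\exp\Big(\frac3m-\theta-\frac{\eta\gamma}\theta+\eta\gamma\Big)U .$$
Finally, $\theta+\eta\gamma/\theta\ge2\sqrt{\eta\gamma}$ and $\eta\gamma\le\sqrt{\eta\gamma}$, which proves (14). ∎

### 7.5 Proof of Proposition 1

Let $a=1/40$ and $h(x)=\max\{ax,2x-1\}$. Define $f_1$ and $f_2$ by
$$\nabla f_1(x,z)=(x,h(z)),\qquad \nabla f_2(x,z)=(h(x),z).$$
We will construct $f_3$ with $\nabla f_3(w_0)=(1,1)$. All three gradients then agree at the pivot, and (3) reduces to $v_t=\nabla f_{\mathcal B}(w_t)$.

*A reference path.* Let $\mathcal B$ alternate between $1$ and $2$. Define $w_t=(x_t,z_t)$ by the steps $s_0=-2\eta v_0$ and $s_t=-\eta v_t$ for $t\ge1$. Then $x_1=z_1$. From that time on, the two coordinates undergo the increasing maps $x\mapsto(1-\eta)x$ and $x\mapsto x-\eta h(x)$ alternately, in opposite orders. On $(0,1]$, both maps take values between $(1-\eta)x$ and $(1-a\eta)x$.

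Induction gives $z_{t+1}\le x_t$ and $x_{t+1}\le z_t$, so $x_t/z_t\in[\frac78,\frac87]$. Both coordinates decrease strictly to zero and are at least $(3/4)^t$.

Put $u_t=v_t/\|v_t\|$ and $c_t=u_t^\top u_{t+1}$. The entries of $u_t$, and hence $c_t$, are bounded below by a positive absolute constant. For $t\ge t_0=\lceil1/(a\eta)\rceil$, both coordinates are below $\frac12$, where $h(x)=ax$. For those $t$ we get $c_t\le3a$.

*Secant pairs that realize the path.* We arrange inductively that $\hat B_t=\beta_t(I-u_tu_t^\top)$ with $0<\beta_t\le\frac12$. This holds at $t=0$ with $\beta_0=\frac12$. Given $\beta_t$, set
$$p=(1-\beta_t)u_{t+1}+\beta_tc_tu_t,\qquad q=1-\beta_t+\beta_tc_t^2,\qquad y_t=-\|s_t\|\,\frac{c_t}{q}\,p .$$
Then $p^\top u_t=c_t$, $p^\top u_{t+1}=q$ and $p=u_{t+1}-\hat B_tu_{t+1}$. The update gives $B_{t+1}=\hat B_t+pp^\top/q$, so $B_{t+1}u_{t+1}=u_{t+1}$. The next step is therefore $-\eta v_{t+1}$, as required. The other eigenvalue of $B_{t+1}$ is $\beta_{t+1}=\det B_{t+1}=\beta_tc_t^2/q$. Equivalently,
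$$\frac1{\beta_{t+1}}-1=\frac1{c_t^2}\Big(\frac1{\beta_t}-1\Big).$$
This completes the induction and gives $1/\beta_T\ge(3a)^{-T}$ for $T\ge2t_0$.

The coordinatewise ratios of $y_t$ to $s_t$ lie between two positive absolute constants. Let $f_3$ be separable, with continuous partial derivatives that equal $1$ at $1$. Give these derivatives the above ratios as slopes on the intervals $[x_{t+1},x_t]$ and $[z_{t+1},z_t]$, and slope $1$ outside $[0,1]$. Then $f_3$ is smooth and strongly convex with absolute constants, and the batch $\mathcal A=\{3\}$ produces exactly $y_t$.

*Leaving the path.* Let $T\ge2t_0$. With probability $9^{-T}/3$, VITE draws the reference batches for $T$ steps and then repeats the previous $\mathcal B$. The resulting estimate has norm at least $(3/4)^T$, and its cosine with $u_T$ lies in $[0,3a]$. The step therefore has length at least
$$\tfrac\eta2\,(3/4)^T(3a)^{-T}=\tfrac\eta2\,10^T .$$
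Both $w_T$ and the minimizer of $f$ have norm bounded by an absolute constant, and $\eta\ge1/T$. For large $T$, strong convexity gives $\mathbb E\Delta(w_{T+1})\ge c'(100/9)^T/T^2$ with an absolute constant $c'>0$. This proves the claim when $C$ is large enough. ∎
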